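# How Far Penalty Bounds Can Be Improved: The Minimax Kullback–Leibler Risk of Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang and Lederer bounded the Kullback–Leibler loss of maximum regularized likelihood estimators (MRLEs) by a multiple of the penalty at the true parameter, and they conjectured that counter-examples to fast rates exist beyond linear regression. We determine, up to logarithmic factors, how far their bound can be improved for Ising models. With $p$ spins, $n$ observations, and couplings of size at most $\beta$, the minimax risk over all estimators of the couplings is
$$\min\{p,\ \beta p^2/\sqrt n,\ \beta p^3/n\}$$
for all $\beta$ from just above $1/p$ to $1$. The middle term is their bound. The last term comes from a new oracle inequality for MRLEs, and it exceeds the fast rate $p^2/n$ by the factor $\beta p$. In particular, fitting an Ising model with couplings in $[-1,1]$ takes about $p^3$ observations, although the model has fewer than $p^2$ parameters.

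## 1. Introduction

### 1.1 Overview

Zhuang & Lederer (2017) proved a prediction guarantee for MRLEs that needs no eigenvalue conditions. For an exponential family with $q$ bounded statistics and true parameter $\Lambda^*$, it bounds the Kullback–Leibler loss by a multiple of $\|\Lambda^*\|_1\sqrt{\log q/n}$. They conjectured that such penalty bounds are optimal up to logarithms beyond regression and, in particular, that there are general counter-examples to the fast rate $s\log q/n$ for $s$-sparse parameters.

In Gaussian regression, such counter-examples can only concern restricted classes of estimators, because subset selection attains the fast rate for every design. We show that in the Ising model, one of the graphical models covered by Zhuang and Lederer, the fast rate fails for *every* estimator of the parameter. We also identify the rate that replaces it.

Section 2 states the upper and the lower bound, Section 3 combines them for dense and sparse graphs, and Section 4 lists open questions. The proofs are in Appendices A–C.

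### 1.2 Related Literature

For regression, slow rates are established for the lasso (Foygel & Srebro, 2011; Dalalyan et al., 2017) and for local optima under separable penalties (Zhang et al., 2017). Unrestricted estimators attain the better of the slow and the fast rate (Rigollet & Tsybakov, 2011). For exponential families, penalty bounds go back to Dudík et al. (2004), and fast rates are known under conditions on the Fisher information (Kakade et al., 2010).

Ising models can be learned in total variation from $O(p^2)$ observations, and this is optimal (Devroye et al., 2020). Up to a logarithm, the same number suffices in Kullback–Leibler loss if the couplings are bounded and the estimate may be a mixture of models (Yang & Barron, 1999). If the estimate must itself be an Ising model, the best bounds we know of for couplings in $[-1,1]$ are $p^2$ from below, by Pinsker's inequality, and $p^4\log p$ from above, by the penalty bound.

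The cost of staying inside a model is known in other settings. Hazan et al. (2014) exhibit it for logistic regression without assuming a correct model. Closest to our work, Chen et al. (2025) construct a one-parameter autoregressive family in which unobserved outcomes force a loss of order $H/n$, where $H$ is the sequence length. They also bound the tails of the likelihood ratio scale by scale. Both ideas play a role below. Our main difficulty is that the family is given: about $p^2$ such outcomes must be created with weak pairwise couplings, in a way that no other choice of couplings can hedge against.

### 1.3 Our Contribution

The main result is the lower bound in Theorem 2. It holds for all estimators, whatever their regularizer, tuning, or computational cost. Theorem 1 complements it with an oracle inequality for all exponential families with bounded statistics. Together with the penalty bound, the two theorems give the minimax risk of Ising models up to logarithms and show that MRLEs attain it.

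## 2. General Theory

Let $X^1,\dots,X^n$, $n\ge4$, be independent with density $f_{\Lambda^*}$, where
$$f_\Lambda(x)=\exp\{\langle\Lambda,T(x)\rangle-a(\Lambda)\}\qquad(\Lambda\in\mathbb R^q)$$
with respect to a finite measure and $T(x)\in[-1,1]^q$. We write $\mathrm{KL}(f\|f')=E_f\log(f/f')$ and $\mathrm{KL}(\Lambda)=\mathrm{KL}(f_{\Lambda^*}\|f_\Lambda)$ for the loss per observation. The letters $c,C$ denote positive universal constants.

Let $\Lambda^*$ lie in a convex set $\mathcal L$ and have at most $s\in\{1,\dots,q\}$ non-zero entries. Consider an MRLE
$$\widehat\Lambda\in\operatorname*{argmin}_{\Lambda\in\mathcal L}\Big\{-\sum_{i=1}^n\log f_\Lambda(X^i)+r\,u(\Lambda)\Big\},\tag{1}$$
where $u(\Lambda)=\|\Lambda\|_1$ if $\|\Lambda\|_0\le s$ and $u(\Lambda)=\infty$ otherwise. This regularizer is definite and positive homogeneous, and it is the $\ell_1$-norm if $s=q$.

Zhuang & Lederer (2017, Lemma 3) show that
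$$n\,\mathrm{KL}(\widehat\Lambda)\le 2r\|\Lambda^*\|_1\tag{2}$$
whenever $r\ge\|\sum_i\{T(X^i)-ET(X^i)\}\|_\infty$. By Hoeffding's inequality, $r=\{2n(t+\log 2q)\}^{1/2}$ meets this condition with probability at least $1-e^{-t}$. Our first result allows for a much smaller $r$.

**Theorem 1 (oracle inequality).** *Let $t\ge1$ and $r\ge C\{\sqrt{s\log(2n)}\,\log(2q)+t\}$. With probability at least $1-2e^{-t}$,*
$$n\,\mathrm{KL}(\widehat\Lambda)\le 14\,r\|\Lambda^*\|_1+C\{s\log(2nq)+t\}.$$

Up to logarithms, the loss is thus at most $s/n+\|\Lambda^*\|_1\sqrt s/n$. The first term is the fast rate. The second is the penalty bound multiplied by $\sqrt{s/n}$. Gaussian regression needs no such term, but the next result shows that it cannot be removed here.

The Ising model on $p$ spins is the family with counting measure on $\{\pm1\}^p$, statistics $T(x)=(x_jx_k)_{j<k}$, and $q=\binom p2$. Put $\ell=\log(np)$.

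**Theorem 2 (lower bound).** *Let $C\ell^6/p\le\beta\le1$. Let $\widehat f$ be any estimator, possibly randomized, whose values are distributions on $\{\pm1\}^p$ with $\log\widehat f$ a polynomial of degree at most two. Then there is an Ising model with $\|\Lambda^*\|_\infty\le\beta$ for which*
$$E\,\mathrm{KL}(f_{\Lambda^*}\|\widehat f)\ \ge\ \frac c{\ell^5}\,\min\Big\{p,\ \frac{\beta p^2}{\sqrt n},\ \frac{\beta p^3}n\Big\}.$$

The estimate may have couplings of any size and arbitrary external fields.

The proof builds models with about $\min\{n,p^2\}$ pairs of rare phases. In each pair, one phase has probability of order $1/n$ and the other is practically absent. For a constant fraction of the pairs, the data do not reveal which is which. A mixture could give mass $1/n$ to both phases. An identity between second moments shows that an Ising model cannot do so without misfitting the common phases. It has to guess, and each wrong guess is expensive.

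## 3. Examples

We now combine the bounds for two classes of graphs.

### 3.1 Dense Ising Models

Let $\mathcal R=\inf_{\widehat\Lambda}\sup_{\|\Lambda^*\|_\infty\le\beta}E\,\mathrm{KL}(\widehat\Lambda)$, where the infimum is over all estimators with values in $\mathbb R^q$.

**Corollary 1 (dense graphs).** *If $C\ell^6/p\le\beta\le1$, then*
$$c\,\ell^{-5}\ \le\ \frac{\mathcal R}{\min\{p,\ \beta p^2/\sqrt n,\ \beta p^3/n\}}\ \le\ C\ell^{3/2}.$$
*Moreover, $\mathcal R\le C\ell^{3/2}(p^2+\beta p^3)/n$ for every $\beta>0$.*

Ignoring logarithms, there are three regimes.

| Sample size | Minimax risk | Attained by |
|---|---|---|
| $n\le\beta^2p^2$ | $p$ | $\widehat\Lambda=0$ |
| $\beta^2p^2\le n\le p^2$ | $\beta p^2/\sqrt n$ | (1) with $r\approx\sqrt n$ |
| $n\ge p^2$ | $\beta p^3/n$ | (1) with $r\approx p$ |

In the middle regime, the penalty bound (2) is optimal, as conjectured. In the last regime, it can be improved by the factor $p/\sqrt n$ and no further. The fast rate $p^2/n$ holds for $\beta\le1/p$ and fails once $\beta p$ exceeds a power of $\ell$.

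For $\beta=1$ and $\varepsilon\in[1/p,1]$, risk $\varepsilon$ takes $p^3/\varepsilon$ observations, up to powers of $\log p$. Counting parameters would suggest $p^2/\varepsilon$, while (2) asks for $p^4/\varepsilon^2$.

### 3.2 Sparse Ising Models

Define $\mathcal R_s$ like $\mathcal R$, but with the supremum restricted to graphs with at most $s\le\binom p2$ edges.

**Corollary 2 (sparse graphs).** *If $n\ge s$ and $C\ell^6/\sqrt s\le\beta\le1$, then*
$$c\,\ell^{-5}\,\frac{\beta s^{3/2}}n\ \le\ \mathcal R_s\ \le\ C\ell^{3/2}\,\frac{\beta s^{3/2}}n.$$

Hence no estimator, sparse or not, has risk of order $s\log p/n$ over all graphs with $s$ edges and bounded couplings. The lower bound holds even if a set of $s$ edges containing the graph is known.

## 4. Discussion

The conjectured counter-examples to fast rates exist, and unlike those in regression, they apply to all estimators of the parameter. They have nearly singular Fisher information, so they are consistent with the fast rates known under eigenvalue conditions. We have not optimized the logarithmic factors, and our bounds do not determine the risk for growing $\beta$ or for graphs of bounded degree. We also make no claim that (1) can be computed efficiently.

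## Appendix A. Proof of Theorem 1

Let $P$ and $P_n$ denote the true and the empirical distribution, and put
$$D(\delta)=\min\{s\log(2q/\delta),\ \delta^{-2}\log(2n)\log(2q)\}.$$
We begin with a version of the margin bound of Schapire et al. (1998), proved by their sampling argument.

**Lemma A1 (margin bound).** *With probability at least $1-e^{-t}$, it holds for all $b\in\mathbb R$, $\delta\in(0,1]$, and $v$ with $\|v\|_1=1$ and $\|v\|_0\le2s$ that*
$$nP_n(\langle v,T\rangle>b)\ge\tfrac n2P(\langle v,T\rangle>b+\delta)-C\{D(\delta)+t\}.$$

*Proof.* We first approximate $v$ from a finite set and then take a union bound.

*Step 1: (Approximation)* Fix $\epsilon\in\{1,\frac12,\frac14,\dots\}$. One approximation $\tilde v$ rounds the entries of $v$ toward zero to multiples of $\epsilon/(2s)$. It has at most $\{q(1+4s/\epsilon)\}^{2s}$ possible values. Another averages $N=\lceil2\epsilon^{-2}\log(2n)\rceil$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. It has at most $(2q)^N$ possible values. In both cases, $\|\tilde v\|_1\le1$ and
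$$\Pr\nolimits_{\tilde v}\{|\langle\tilde v-v,T(x)\rangle|>\epsilon\}\le1/n\quad\text{for every }x,\tag{A1}$$
in the second case by Hoeffding's inequality. We use the approximation with the smaller bound on the number of values. This bound is at most $e^{CD(\epsilon)}$.

*Step 2: (Union Bound)* Every event $F$ satisfies $Ee^{-nP_n(F)}\le e^{-nP(F)/2}$. Hence $nP_n(F)\ge nP(F)/2-y$ with probability at least $1-e^{-y}$.

For each $\tilde v$, there are at most $4/\epsilon$ distinct events $F=\{\langle\tilde v,T\rangle>b'\}$ with $b'\in\epsilon\mathbb Z$. Allow total failure probability $\epsilon e^{-t}/2$ at scale $\epsilon$. Since $\log(2/\epsilon)\le CD(\epsilon)$, with probability at least $1-e^{-t}$ all these events at all scales satisfy
$$nP_n(F)\ge nP(F)/2-C\{D(\epsilon)+t\}.$$
Given $v,b,\delta$, choose $\epsilon\in(\delta/6,\delta/3]$ and $b'\in[b+\epsilon,b+2\epsilon]$. Averaging over $\tilde v$ and using (A1) gives
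$$nP_n(\langle v,T\rangle>b)+1\ge\tfrac12\{nP(\langle v,T\rangle>b+3\epsilon)-1\}-C\{D(\epsilon)+t\}.$$
The claim follows because $3\epsilon\le\delta$ and $D(\epsilon)\le CD(\delta)$. ∎

*Proof of Theorem 1.* For an $s$-sparse $\Lambda$, let $\Delta=\Lambda^*-\Lambda$ and $g=\log(f_{\Lambda^*}/f_\Lambda)$. Write $g=\bar g+(g-2)_+$ with $\bar g=\min\{g,2\}$. We treat the two parts in turn and then use the definition of $\widehat\Lambda$. Note that $g(x)$ is 2-Lipschitz in $\Lambda$ for the $\ell_1$-norm, so $|g|\le2\|\Delta\|_1$.

*Step 1: (Truncated Part)* We claim that
$$e^{-\bar g/2}\le1-\bar g/14+\tfrac37(e^{-g}-1).$$
If $g>2$, the right side is at least $3/7>1/e$. If $g\le2$, put $y=e^{-g/2}>1/3$. By $\log y\ge1-1/y$, the right side minus the left side is at least $(y-1)^2(3y-1)/(7y)\ge0$.

Since $Pe^{-g}=1$, we obtain $Pe^{-\bar g/2}\le e^{-P\bar g/14}$. By Markov's inequality, $nP_n\bar g\ge nP\bar g/7-2z$ with probability at least $1-e^{-z}$.

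We apply this with a weighted union bound, as in Barron & Cover (1991), to all $\Delta\in n^{-1}\mathbb Z^q$ with $\|\Delta\|_0\le2s$. These vectors satisfy $\sum e^{-\|\Delta\|_1}\le\{q(1+2n)\}^{2s}$, so we take
$$z=\|\Delta\|_1+2s\log\{q(1+2n)\}+t.$$
Rounding a general $2s$-sparse $\Delta$ toward zero onto this grid changes $\bar g$ by at most $4s/n$. Thus, with probability at least $1-e^{-t}$, all $s$-sparse $\Lambda$ satisfy
$$nP_n\bar g\ge\tfrac n7P\bar g-2\|\Delta\|_1-C\{s\log(2nq)+t\}.\tag{A2}$$

*Step 2: (Tail Part)* Let $\Delta\ne0$. Since $g$ equals $\langle\Delta,T\rangle$ plus a constant, Lemma A1 gives, for $0<y\le\|\Delta\|_1$,
$$nP_n(g>2+y)\ge\tfrac n2P(g>2+2y)-C\{D(y/\|\Delta\|_1)+t\}.$$
Integrating over $y$ and using $g\le2\|\Delta\|_1$ yields
$$nP_n(g-2)_+\ge\tfrac n4P(g-2)_+-C\|\Delta\|_1\Big\{\int_0^1D(\delta)\,d\delta+t\Big\}.\tag{A3}$$
Use the first term in $D$ below $\min\{1,\sqrt{\log(2n)/s}\}$ and the second term above it. This bounds the integral by $C\sqrt{s\log(2n)}\log(2q)$.

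*Step 3: (Basic Inequality)* Adding (A2) and (A3) and using the condition on $r$, we find
$$nP_ng\ge\tfrac n7\mathrm{KL}(\Lambda)-r\|\Lambda\|_1-r\|\Lambda^*\|_1-C\{s\log(2nq)+t\}.$$
At $\Lambda=\widehat\Lambda$, definition (1) gives $nP_ng\le r\|\Lambda^*\|_1-r\|\widehat\Lambda\|_1$. The two inequalities imply the theorem. ∎

## Appendix B. Proof of Theorem 2

The following lemma lets us write arbitrary odd functions as linear combinations of majority votes with small coefficients.

**Lemma B1 (majority matrix).** *Let $K$ be odd, and let $G$ be the symmetric matrix with entries $G_{U\xi}=\operatorname{sign}\langle U,\xi\rangle$ for $U,\xi\in\{\pm1\}^K$. The range of $G$ is the space of odd functions on $\{\pm1\}^K$, and the pseudo-inverse $G^+$ has operator norm at most $(K2^{-K})^{1/2}$.*

*Proof.* The character $\prod_{j\in S}\xi_j$ is an eigenvector with eigenvalue $2^K\widehat{\mathrm{Maj}}(S)$, where $\widehat{\mathrm{Maj}}(S)$ is the Fourier coefficient of the majority function. By O'Donnell (2014, Theorem 5.19), this coefficient vanishes for even $|S|$, and for $K=2\kappa+1$ and $|S|=2j+1$,
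$$|\widehat{\mathrm{Maj}}(S)|=4^{-\kappa}\frac{\binom{2\kappa}\kappa\binom\kappa j}{\binom{2\kappa}{2j}}=4^{-\kappa}\frac{\binom{2j}j\binom{2\kappa-2j}{\kappa-j}}{\binom\kappa j}.$$
The standard bounds $\binom{2j}j\ge4^j/\sqrt{4j+1}$ and $\binom\kappa j\le2^\kappa/\sqrt{\kappa+1}$ show that this is at least $\sqrt{\kappa+1}/(K2^\kappa)\ge(K2^K)^{-1/2}$. ∎

*Proof of Theorem 2.* There are five steps. We construct models indexed by sign matrices, reduce them to a simple form, and show that the signs cannot be learned. We then derive an inequality valid for every Ising model and use it to convert wrong signs into loss.

*Step 1: (Construction)* The assumption on $\beta$ implies that $p$ is large. Let $K\ge3$ be the largest odd integer such that
$$k:=2^{K-2}\le\min\{p/32,\sqrt n\}.$$
Set $\lambda=\log p$ and $J=\beta p/(600K^2)$. Let $L$ be the largest even integer with
$$L\le\min\{p/4,\ c_0\beta p^2/(k\ell^5)\}.$$
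Note that $K\le2\ell$ and $\lambda\le\ell$. Choosing first the universal constant $c_0$ small and then the constant $C$ in the theorem large, we have
$$3072\,K^{3/2}k\lambda L\le Jp,\qquad L\ge200\log(64en),\qquad J\ge\log(200np).\tag{B1}$$

Divide the spins into three groups.

- There are two *feature registers* $y,y'\in\{\pm1\}^M$, where $M=\rho2^K\in[p/8,p/4]$ for an integer $\rho$. Position $l$ has a label $U_l\in\{\pm1\}^K$, and each label is used $\rho$ times.
- There is one register $z\in\{\pm1\}^L$. We fix $\tau\in\{\pm1\}^L$ with $\sum_l\tau_l=0$.
- The remaining spins form $2K$ *blocks*, each of size at least $m:=p/(16K)$.

Collect the block averages in $\xi,\xi'\in[-1,1]^K$, and put
$$\sigma=(\xi_1+\xi_2)/2,\qquad\sigma'=(\xi_1'+\xi_2')/2.$$

Let $I=\{i\in\{\pm1\}^K:i_1=i_2=1\}$, so that $|I|=k$. For $w\in\{\pm1\}^{I\times I}$, define a matrix $W$ indexed by $\xi,\xi'\in\{\pm1\}^K$ through
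$$W_{\xi\xi'}=\begin{cases}\sigma\sigma'w_{ij}&\text{if }\xi\in\{\pm i\},\ \xi'\in\{\pm j\}\text{ with }i,j\in I,\\0&\text{if }\sigma\sigma'=0.\end{cases}$$
This matrix is odd in each index. Define the $M\times M$ matrix $B$ by $B_{ll'}=\rho^{-2}(G^+WG^+)_{U_lU_{l'}}$.

The columns of $G^+$ are odd and have norm at most $(K2^{-K})^{1/2}$. Each entry of $G^+WG^+$ is therefore a linear form in $w$ whose coefficient vector has norm at most $2K2^{-K}$. Call $w$ *good* if all these entries are at most $6K^{3/2}2^{-K}$ in absolute value. By Hoeffding's inequality, a uniform $w$ is good with probability at least $1-2\cdot4^Ke^{-9K/2}\ge0.99$.

Next, put
$$A=L\log\cosh2\lambda,\qquad A'=L\log\cosh\lambda,$$
$$\Gamma=A+A'-\tfrac L2\log(\cosh3\lambda\,\cosh\lambda),\qquad\gamma=\Gamma-\log(n/k^2).$$
Since $x-\log2\le\log\cosh x\le x$ for $x\ge0$, we have $\lambda L/2\le\Gamma\le2\lambda L$. With (B1), this gives $0<\gamma\le2\lambda L$ and, for good $w$,
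$$\gamma\max_{l,l'}|B_{ll'}|\le2\lambda L\cdot1536\,K^{3/2}k/p^2\le J/p.\tag{B2}$$

Let $V$ be the number of pairs of spins that lie in the same block and disagree. We define $f_w\propto e^{-\mathcal E_w}$ by
$$\begin{aligned}\mathcal E_w={}&\beta V-J\sum_{l=1}^M\big(y_l\langle U_l,\xi\rangle+y_l'\langle U_l,\xi'\rangle\big)-\gamma\,y^\top By'\\&-\lambda\sum_{l=1}^Lz_l(2\sigma\tau_l+\sigma')+A\sigma^2+A'\sigma'^2.\end{aligned}$$
This is a constant plus a quadratic form in the spins, so $f_w$ is an Ising model. For good $w$, its non-zero couplings are bounded in absolute value as follows:

- by $\beta/2+A/(2m^2)$ between block spins;
- by $J/m$ between a block spin and a feature spin;
- by $\lambda/m$ between a block spin and a spin of $z$;
- by $J/p$ between $y$ and $y'$.

By (B1), all four bounds are at most $\beta$.

*Step 2: (Regular Configurations)* Call a configuration *regular* if every block is unanimous, $y_l=\operatorname{sign}\langle U_l,\xi\rangle$, and $y_l'=\operatorname{sign}\langle U_l,\xi'\rangle$ for all $l$. Regular configurations are parametrized by $(\xi,\xi',z)\in\{\pm1\}^{2K+L}$. We show that they carry almost all the mass when $w$ is good.

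Start from any configuration and flip the minority spins in each block, breaking ties by a fixed rule. If there are $h$ flips, then $\beta V$ decreases by at least $h\beta m/2\ge17KJh$. The derivative of the other terms with respect to a block average is at most $JM+\lambda L+A\le Jp/2$ in absolute value, and one flip moves an average by at most $2/m$. These terms thus increase by at most $16KJh$.

Now flip the feature spins that have the wrong sign. Since $K$ is odd, each flip lowers the second term of $\mathcal E_w$ by at least $2J$. By (B2), it raises the third term by at most $J/2$.

We have reached a regular configuration, and the energy has dropped by at least $J$ times the number of flipped spins. Summing over the possible sets of flipped spins gives
$$f_w(\text{not regular})\le(1+e^{-J})^p-1\le1/(100n).\tag{B3}$$

For every $w$, good or not, let $\bar f_w$ be $f_w$ conditioned on regularity. On regular configurations, the second term of $\mathcal E_w$ is constant, because $\sum_U|\langle U,\xi\rangle|$ does not depend on $\xi\in\{\pm1\}^K$. Moreover, Lemma B1 gives
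$$y^\top By'=(GG^+WG^+G)_{\xi\xi'}=W_{\xi\xi'}.$$
Summing over $z$, we obtain
$$\bar f_w(\xi,\xi')=\frac1Z\begin{cases}1&\text{if }\sigma\sigma'=0,\\k^2/n&\text{if }W_{\xi\xi'}=1,\\e^{-2\gamma}k^2/n&\text{if }W_{\xi\xi'}=-1.\end{cases}\tag{B4}$$
The three cases comprise $12k^2$, $2k^2$, and $2k^2$ pairs. Hence $Z\in[12k^2,16k^2]$, and $Z$ does not depend on $w$.

Given $(\xi,\xi')$, the spins $z_l$ are independent with means $\tanh\{\lambda(2\sigma\tau_l+\sigma')\}$. Thus $z$ is uniform if $\sigma=\sigma'=0$. With conditional probability at least $1-Le^{-2\lambda}\ge1/2$, it equals $\sigma\tau$ if $\sigma\ne0$, and it equals $\sigma'\mathbf 1$ if $\sigma=0\ne\sigma'$.

*Step 3: (The Signs Cannot Be Learned)* We use Assouad's argument. Let $\widehat w$ be any estimator of $w$, and let $N\le k^2$ be the number of its wrong entries.

By (B4), changing $w_{ij}$ alters $\bar f_w$ only on the event $\{\xi\in\{\pm i\},\,\xi'\in\{\pm j\}\}$, which has probability at most $1/(3n)$. The laws of the two samples are therefore within total variation distance $1/3$. If $w$ is uniform and the data come from $\bar f_w$, each entry is wrong with probability at least $1/3$, so $EN\ge k^2/3$.

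Discarding the $w$ that are not good lowers this expectation by at most $0.01k^2$. By (B3), so does replacing $\bar f_w$ by $f_w$. Hence there is a good $w$ such that, with data from $f_w$,
$$EN\ge0.3\,k^2.\tag{B5}$$

*Step 4: (No Ising Model Can Hedge)* For a distribution $Q$, write $\Phi[Q]=E_Q(-\log\widehat f)$. This quantity is an affine function of the first two moments of $Q$. By Gibbs' inequality, it is at least the entropy of $Q$.

For $a,b\in I\cup\{0\}$, define a distribution $Q(a,b,v)$ on regular configurations as follows. Draw $\xi$ uniformly from $\{\pm a\}$ if $a\in I$, and uniformly from $\{\sigma=0\}$ if $a=0$. Draw $\xi'$ independently in the same way according to $b$, and draw an independent uniform sign $\eta$. Given these variables, let $z$ have independent entries with mean vector $v$, which may depend on $\sigma,\sigma',\eta$.

For all $i,j\in I$, the two measures
$$Q(i,j,\sigma\tau)+Q(0,j,\sigma'\mathbf 1)+2Q(0,0,0),$$
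$$Q(i,0,\sigma\tau)+2Q(0,j,\sigma'\mathbf 1/2)+Q(0,0,\eta\mathbf 1/\sqrt2)$$
have the same moments of order at most two. Indeed, both have mass four and vanishing first moments. For the second moments, call the first $K$ blocks together with $y$ the left spins, and the other blocks together with $y'$ the right spins. They are odd functions of $\xi$ and $\xi'$, respectively.

- Left–left moments agree, since both measures give weight one to $a=i$ and weight three to $a=0$.
- Right–right moments agree, since both give weight two to $b=j$ and weight two to $b=0$.
- Left–right moments vanish by independence.
- Left–$z$ moments come only from the first terms, where they agree.
- Right–$z$ moments come only from the second terms, and $1=2\cdot\frac12$.
- For $l\ne l'$, the moments of $z_lz_{l'}$ are $\tau_l\tau_{l'}+1$ and $\tau_l\tau_{l'}+2\cdot\frac14+\frac12$.

A spin with mean $1/2$ has entropy above $0.562$, and a spin with mean $1/\sqrt2$ has entropy above $0.416$. The integral of $-\log\widehat f$ against the second measure is therefore at least $1.54L\ge(2\log2+1/7)L$. The same then holds for the first measure, that is,
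$$\Phi[Q(i,j,\sigma\tau)]+\Phi[Q(0,j,\sigma'\mathbf 1)]+2\{\Phi[Q(0,0,0)]-L\log2\}\ge L/7.\tag{B6}$$
All three terms on the left are non-negative.

*Step 5: (From Wrong Signs to Loss)* The distribution $Q(i,j,\sigma\tau)$ is uniform on four configurations. Split them into two pairs $S_{ij}^{+}$ and $S_{ij}^{-}$ according to the sign of $\sigma\sigma'$. Let $\widehat w_{ij}$ be the sign of the pair on which the average of $-\log\widehat f$ is smaller, with ties broken arbitrarily. If $\widehat w_{ij}\ne w_{ij}$, then the average over $S_{ij}^{w_{ij}}$ is at least $\Phi[Q(i,j,\sigma\tau)]$.

Take the good $w$ that (B5) provides for this estimator, and write $d=\mathrm{KL}(f_w\|\widehat f)$. All summands in
$$d=\sum_x\big\{f_w(x)\log(f_w(x)/\widehat f(x))-f_w(x)+\widehat f(x)\big\}$$
are non-negative. Thus, if $f_w\ge\pi>0$ on a set $S$, then $d\ge\pi\sum_{x\in S}\{\log(\pi/\widehat f(x))-1\}_+$, and so
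$$\sum_{x\in S}-\log\widehat f(x)\le d/\pi+|S|\log(e/\pi).$$
By Step 2, this inequality applies to the following sets of regular configurations.

| Set | Size | $\pi$ |
|---|---|---|
| Union of $S_{ij}^{w_{ij}}$ over the wrong entries | $2N$ | $1/(64n)$ |
| $\{\sigma=0,\ \sigma'\ne0,\ z=\sigma'\mathbf 1\}$ | $4k^2$ | $1/(64k^2)$ |
| $\{\sigma=\sigma'=0\}$ | $4k^22^L$ | $2^{-L}/(64k^2)$ |

With $\ell_0=\log(64en)$ and $N\le k^2\le n$, the three sets give
$$\sum_{(i,j):\,\widehat w_{ij}\ne w_{ij}}\Phi[Q(i,j,\sigma\tau)]\le32nd+k^2\ell_0,$$
$$\frac1k\sum_{j\in I}\Phi[Q(0,j,\sigma'\mathbf 1)]\le16d+\ell_0,\qquad\Phi[Q(0,0,0)]-L\log2\le16d+\ell_0.$$
Sum (B6) over the wrong entries, and extend the sums of its second and third terms to all $k^2$ entries. This yields
$$NL/7\le80\,nd+4k^2\ell_0.$$
Taking expectations and using (B5) and $L\ge200\ell_0$, we find
$$Ed\ge\frac{k^2L}{4000\,n}\ge c\min\Big\{\frac{pk^2}n,\ \frac{\beta p^2k}{n\ell^5}\Big\}.$$
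The theorem follows because $k\ge\min\{p,\sqrt n\}/128$ and $\beta\le1$. ∎

## Appendix C. Proofs for the Examples

*Proof of Corollary 1.* The lower bound is Theorem 2. For the upper bounds, use (1) with $\mathcal L=[-\beta,\beta]^q$ and $t=\log n$. If $\Lambda^*$ is $s$-sparse, then $\|\Lambda^*\|_1\le\beta s$, and always
$$\mathrm{KL}(\widehat\Lambda)\le2\|\widehat\Lambda-\Lambda^*\|_1\le4\beta s.$$
The exceptional events thus contribute at most $8\beta s/n$ to the risk. With their respective choices of $r$, inequality (2) and Theorem 1 give
$$E\,\mathrm{KL}(\widehat\Lambda)\le C\beta s\sqrt{\ell/n}\qquad\text{and}\qquad E\,\mathrm{KL}(\widehat\Lambda)\le C\ell^{3/2}\,\frac{s+\beta s^{3/2}}n.\tag{C1}$$
It remains to take $s=q\le p^2$ and to note that $\mathrm{KL}(0)\le p\log2$. ∎

*Proof of Corollary 2.* The upper bound follows from (C1), since $\beta\sqrt s\ge1$.

For the lower bound, place an Ising model $f$ on the first $p'=\lfloor\sqrt{2s}\rfloor$ spins, and let the other spins $Y$ be independent and uniform. The resulting model has at most $s$ edges. By the chain rule,
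$$\mathrm{KL}(\widehat\Lambda)\ge E_Y\,\mathrm{KL}\big(f\,\|\,f_{\widehat\Lambda}(\cdot\mid Y)\big).$$
The logarithm of $f_{\widehat\Lambda}(\cdot\mid Y)$ is a polynomial of degree at most two in the first $p'$ spins. Both $Y$ and the last $p-p'$ coordinates of the data can be simulated, so $f_{\widehat\Lambda}(\cdot\mid Y)$ is a randomized estimator to which Theorem 2 applies with $p'$ in place of $p$. For $n\ge s$, the minimum in that theorem is at least $c\beta s^{3/2}/n$. ∎
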